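# SHARP LOCAL RATE OF A NONMONOTONE MEMORY GRADIENT METHOD WITH FINE BACKTRACKING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the memory term contributes to the nonmonotone spectral memory gradient method of Yu, Zang and Liu. The spectral parameter cancels from that method, and what remains is a dissipative billiard in the level sets of the objective. Suppose that the first trial step is long, the backtracking is fine, and the product of the line search memory and the Armijo constant $\gamma$ is small. At minimizers of $C^2$ functions with positive definite Hessian of condition number at most $\kappa$, we find the worst-case convergence factor to leading order, except near $\gamma=3\kappa^{-2/3}$, where the leading term jumps. The best tuning gives $1-(6+o(1))\kappa^{-2/3}$, whereas steepest descent with the same line search cannot beat $1-2/(\kappa+1)$. On strictly convex quadratics the upper bound is global and independent of the dimension. If the objective is only strongly convex with Lipschitz gradient near its minimizer, the gain is lost.

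*2020 Mathematics Subject Classification.* 90C30, 65K05, 37C83.

*Key words and phrases.* unconstrained optimization, memory gradient method, nonmonotone line search, convergence rate, dissipative billiard.

## 1. Introduction

This paper concerns the speed at which a memory gradient method solves

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ has a continuous gradient $g$.

Memory gradient methods, which go back to Miele and Cantrell [8], add earlier search directions to the negative gradient. Narushima and Yabe [10] gave coefficients that always produce descent and proved global convergence; see also [9]. Yu, Zang and Liu [16] combined one such coefficient with the spectral stepsize of [1] and a line search modelled on Toint's nonmonotone rule [14]. They proved that the gradients tend to zero, but gave no rate. Their coefficient is nonzero only when the previous step has overshot the minimizer along its line. We ask whether it pays to overshoot on purpose, and by how much.

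Existing results do not suggest a gain. The directions stay within $45^\circ$ of the negative gradient, and the theory of such directions gives a factor $1-c/\kappa$, where $\kappa$ is the condition number. That theory is sharp for exact line search [5]. Known worst-case bounds for nonlinear conjugate gradient methods on smooth strongly convex functions are similar or worse [4]. The spectral gradient method itself has worst-case asymptotic factor $(\kappa-1)/(\kappa+1)$ on quadratics [15]. We know of no better order for the direction of [16].

To state the answer, put

$$Y(z)=\begin{cases}1,&0<z<27,\\ \text{the smallest positive root of } t^2(1-t)=4/z,& z\ge 27.\end{cases} \tag{2}$$

Thus $Y(27)=2/3$, $Y(z)\ge\min\{1,2/\sqrt z\}$, and $Y(z)\sim2/\sqrt z$ as $z\to\infty$. Let $R(\kappa)$ be the worst-case convergence factor at nondegenerate minimizers of $C^2$ functions, when the first trial step is long. Let $\gamma$ be the Armijo constant, $M$ the line search memory and $\sigma_1$ the smallest backtracking factor. We prove that

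$$1-R(\kappa)\sim 2\gamma\,Y(\gamma^3\kappa^2) \tag{3}$$

if $M\gamma\to0$, $(1-\sigma_1)/\gamma\to0$ and $\gamma^3\kappa^2$ stays away from $27$. In particular, a small Armijo constant accelerates the unmodified method to the order $\kappa^{2/3}$. This does not reach the order $\sqrt\kappa$ of linear conjugate gradients or of the tuned heavy-ball method [11], and we show that no choice of parameters does so for long first trial steps.

The proof treats the iteration as a billiard and uses the Joachimsthal quantity, which is conserved by the ordinary billiard in an ellipsoid [13]. Billiards whose reflection bends toward the normal were studied in [7], and in a fixed planar ellipse they are attracted to the minor axis [3]. Here the table shrinks at every step, and the rate comes from the balance between these two effects. Steps that cross a level set also occur in relaxed steepest descent [12] and in the method of ellipcenters [2], with different directions.

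Section 2 describes the algorithm and proves the upper bounds. Section 3 gives matching examples and shows where the acceleration fails.

## 2. Algorithm model and convergence rate

Write $g_k=g(x_k)$. The direction of [16] is

$$d_k=\theta_k(-g_k+\beta_kd_{k-1}),\qquad 
\beta_k=\begin{cases}\dfrac{\|g_k\|^2}{g_k^Td_{k-1}+\|g_k\|\|d_{k-1}\|},& g_k^Td_{k-1}>0,\\[2mm] 0,&\text{otherwise},\end{cases} \tag{4}$$

where $\theta_k>0$ is a safeguarded spectral stepsize. We start with $d_0=-\theta_0g_0$ and omit the stopping test.

**Algorithm 2.1** ([16]).

Step 0. Choose $x_0$, an integer $M\ge1$, $\gamma\in(0,1)$, $\delta>0$ and $0<\sigma_1<\sigma_2<1$. Set $k=0$.

Step 1. Form $d_k$ by (4) and set $\lambda_k=-\delta g_k^Td_k/\|d_k\|^2$.

Step 2. Let $l(k)$ be the last index maximizing $f(x_j)$ over $\max\{0,k-M+1\}\le j\le k$. Test whether, for $m=k$ or $m=l(k)$,

$$f(x_m)-f(x_k+\lambda_kd_k)\ge-\gamma\sum_{j=m}^k\lambda_jg_j^Td_j. \tag{5}$$

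If not, replace $\lambda_k$ by a number in $[\sigma_1\lambda_k,\sigma_2\lambda_k]$ and repeat Step 2.

Step 3. Set $x_{k+1}=x_k+\lambda_kd_k$, increase $k$ and return to Step 1.

A *run* is an infinite sequence that the algorithm can generate. Put

$$u_k=\frac{d_k}{\|d_k\|},\quad \hat g_k=\frac{g_k}{\|g_k\|},\quad J_k=-g_k^Tu_k,\quad \ell_k=\|x_{k+1}-x_k\|.$$

For $k\ge1$ write $u_{k-1}=c_k\hat g_k+p_k$ with $p_k\perp\hat g_k$, and let $s_k=\|p_k\|$ and $\tau_k=\sqrt{1+s_k^2}$.

**Lemma 1.** *If $c_k\le0$, then $u_k=-\hat g_k$. If $c_k>0$, then*

$$u_k=\frac{p_k-\hat g_k}{\tau_k},\qquad J_k=\frac{\|g_k\|}{\tau_k}. \tag{6}$$

*Hence $J_k\ge\|g_k\|/\sqrt2$. The first trial step has length $\delta J_k$, and $-\lambda_kg_k^Td_k=\ell_kJ_k$. In particular, the set of runs does not depend on the numbers $\theta_k$.*

*Proof.* If $c_k>0$, then $\beta_kd_{k-1}=\|g_k\|u_{k-1}/(1+c_k)$, so $d_k=\theta_k\|g_k\|(p_k-\hat g_k)/(1+c_k)$. The remaining statements follow by substitution. □

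A mirror would send $u_{k-1}$ to $p_k-c_k\hat g_k$. The law (6) turns an angle of incidence $\psi$ into $\arctan(\sin\psi)=\psi-\psi^3/2+O(\psi^5)$, so it differs from a mirror only at third order.

We first treat quadratics, normalized to have minimizer $0$ and minimum $0$.

**Assumption 2.1.**

A1: $f(x)=\frac12x^TAx$, where $A$ is symmetric with spectrum in $[\mu,L]$, $\mu>0$, and $\kappa=L/\mu$.

A2: $\delta\mu\ge2$.

Define

$$\eta=1-\sigma_1(1-\gamma)>\gamma,\qquad q=1-2\eta,\qquad a_k=u_k^TAu_k,\qquad q_k=\frac{g_{k+1}^Tu_k}{J_k}.$$

In this section $\eta$ is small, so $q>0$. The letter $C$ denotes absolute constants, which may change from line to line.

A *$q$-orbit* is a sequence of points $x_k\neq0$ and unit vectors $u_k$, $0\le k\le N$, such that $J_0\ge\|g_0\|/\sqrt2$, $x_{k+1}=x_k+\ell_ku_k$, $q_k\ge q$, and (6) holds for $k\ge1$.

**Lemma 2.** *Under Assumption 2.1, every initial segment of a run is a $q$-orbit.*

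*Proof.* A trial step of length $\ell$ decreases $f$ by $\ell J_k-\ell^2a_k/2$. The first trial has $\ell a_k/J_k\ge2$. A rejected trial fails (5) with $m=k$, so it has $\ell a_k/J_k>2(1-\gamma)$. Therefore the accepted step satisfies $1+q_k=\ell_ka_k/J_k\ge2\sigma_1(1-\gamma)=1+q$. In particular $c_{k+1}>0$, and Lemma 1 applies. □

For a $q$-orbit put

$$F_k=x_k^TAx_k,\quad e_k=\frac{J_k^2}{a_kF_k},\quad \varphi_k=1-e_k,\quad y_k=\frac{J_k^2}{LF_k},\quad X_k=-\frac{J_k\,x_k^Tu_k}{F_k}.$$

Here $e_k$ is the fraction of the error that an exact line search along $u_k$ would remove. Our aim is to bound its average from below. The Cauchy–Schwarz inequality and $\|g_k\|^2\ge\mu F_k$ give

$$\frac1{2\kappa}\le y_k\le e_k\le1,\qquad |X_k|\le\sqrt{\kappa y_k}. \tag{7}$$

**Lemma 3.** *Consider one step of a $q$-orbit. Write $c,s,\tau,p$ for $c_{k+1},s_{k+1},\tau_{k+1},p_{k+1}$, and let $b=\varphi_k+q_k^2e_k\ge q^2$. Then $F_{k+1}=bF_k$,*

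$$J_{k+1}^2=\frac{q_k^2J_k^2}{1-s^4},\qquad \frac{y_{k+1}}{y_k}=\frac1{(1-s^4)(e_k+\varphi_k/q_k^2)}\ge q^2, \tag{8}$$

*and there is a number $T$ with $|T|\le s\sqrt{\kappa y_k\varphi_k}$ such that*

$$X_{k+1}-X_k=\Big(1+\frac{c^2}{q_k}\Big)\varphi_k+\Big(\frac{q_k}{c\tau^2b}-1\Big)T-\frac{s^2}{\tau^2}\Big(1+\frac{q_k^2e_k}{cb}\Big). \tag{9}$$

*Proof.* The minimizer on the search line is $z=x_k+(J_k/a_k)u_k$. It satisfies $z^TAz=\varphi_kF_k$ and $x_{k+1}=z+q_k(J_k/a_k)u_k$, which gives $F_{k+1}=bF_k$. Next, $c\|g_{k+1}\|=q_kJ_k$, so $J_{k+1}=q_kJ_k/(c\tau)$. Since $c^2\tau^2=1-s^4$, we obtain (8).

Let $T=-J_kz^Tp/F_k$. The bound on $T$ follows from $\mu\|z\|^2\le\varphi_kF_k$. Using $u_k^Tp=s^2$ and $g_{k+1}^Tx_{k+1}=F_{k+1}$, we find

$$-\frac{J_k}{F_k}\,p^Tx_{k+1}=T-q_ke_ks^2,\qquad \frac{J_k}{F_k}\,\hat g_{k+1}^Tx_{k+1}=\frac{cb}{q_k}.$$

Now $x_k=x_{k+1}-\ell_ku_k$, $u_k=c\hat g_{k+1}+p$ and $\ell_kJ_k=(1+q_k)e_kF_k$. Hence

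$$X_k=(1+q_k)e_k-\frac{c^2b}{q_k}+T-q_ke_ks^2=1-\Big(1+\frac{c^2}{q_k}\Big)\varphi_k+T.$$

Similarly, (6) gives

$$X_{k+1}=\frac1{\tau^2}+\frac{q_k}{c\tau^2b}\,(T-q_ke_ks^2).$$

Subtracting proves (9). □

By (8), oblique reflections increase $y_k$. By (9), the reflections must be oblique on average when $y_k$ is small and $\varphi_k$ is not. The next lemma combines these facts. Fix $\varepsilon\in(0,1/10]$ and a number $y\in(0,1]$ such that

$$\eta^3\kappa^2\,t^2(1-t)\le4(1-\varepsilon)\qquad\text{for all }t\in[0,y]. \tag{10}$$

**Lemma 4.** *Let $V_k=\log y_k+\frac83\eta X_k$. If $\eta$ is below a threshold depending only on $\varepsilon$, then every step of a $q$-orbit with $y_k,y_{k+1}\le y$ satisfies*

$$V_{k+1}-V_k\ge\varepsilon\eta\varphi_k-C\eta^{1/4}(\eta+\log^+q_k). \tag{11}$$

*Proof.* Taking $t=y/2$ in (10) gives $\eta^3\kappa^2y^2\le32$. By (7) and Lemma 3,

$$\eta|X_k|,\ \ \eta|X_{k+1}|,\ \ \eta|T|\ \le\ \eta\sqrt{\kappa y}\le3\eta^{1/4}. \tag{12}$$

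By (8),

$$\log\frac{y_{k+1}}{y_k}\ge s^4-(q^{-2}-1)\varphi_k\ge s^4-4\eta\varphi_k-C\eta^2. \tag{13}$$

Thus $V_{k+1}-V_k\ge s^4-C\eta^{1/4}$. This implies (11) if $q_k\ge2$, and also if $s\ge1/2$ and $\eta$ is small.

Suppose now that $q_k<2$ and $s<1/2$. Let $w=|q_k-1|$, so that $w\le C(\eta+\log^+q_k)$. Since $b$ lies between $1$ and $q_k^2$, we have $q_k/b=1+O(w)$. Also $1/(c\tau^2)=1-s^2/2+O(s^4)$ and $q_k^2e_k\le b$. Therefore (9) yields

$$X_{k+1}-X_k\ge2\varphi_k-\tfrac12s^2|T|-C(s^4+w)|T|-C(s^2+w).$$

Multiply by $\frac83\eta$ and add (13). Using (12) and $\eta s^2\le\eta^{1/4}(s^4+\eta)$, we get

$$V_{k+1}-V_k\ge\nu s^4-Bs^3+\tfrac43\eta\varphi_k-C\eta^{1/4}(\eta+\log^+q_k),$$

where $\nu=1-C\eta^{1/4}$ and $B=\frac43\eta\sqrt{\kappa y_k\varphi_k}$. Minimizing over $s$, and then using $\varphi_k\le1-y_k$ and (10), gives

$$\nu s^4-Bs^3\ge-\frac{27B^4}{256\nu^3}=-\frac{\eta^4\kappa^2y_k^2\varphi_k^2}{3\nu^3}\ge-\frac43\cdot\frac{1-\varepsilon}{\nu^3}\,\eta\varphi_k.$$

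For small $\eta$ we have $(1-\varepsilon)/\nu^3\le1-\frac34\varepsilon$, and (11) follows. □

**Lemma 5.** *If $\eta$ is below a threshold depending only on $\varepsilon$, then every $q$-orbit with $F_N\le2F_0$ satisfies*

$$\sum_{k<N}e_k\ge y\Big((1-5\varepsilon)N-\frac{C\log2\kappa}{\varepsilon\eta}\Big). \tag{14}$$

*Proof.* By (7) and (8), $\sum_{k<N}\log q_k\le\log(J_N/J_0)\le\frac12\log4\kappa$. Since $\log q_k\ge-3\eta$,

$$\sum_{k<N}\log^+q_k\le\tfrac12\log4\kappa+3\eta N. \tag{15}$$

Split $\{k<N:y_k\le y\}$ into maximal intervals of integers. Call an interval *long* if it contains $0$ or has more than $\varepsilon/\eta$ elements. There are at most $1+\eta N/\varepsilon$ long intervals.

If an interval $[i,j]$ has $i>0$, then $y_{i-1}>y$. By (8), $y_k\ge q^{2(k-i+1)}y\ge(1-4\eta(k-i+1))y$ on that interval. Hence $e_k\ge y_k\ge(1-4\varepsilon)y$ at every index outside the long intervals.

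On a long interval $[i,j]$, sum (11) over $i\le k<j$. With (12) and $\varphi_j\le1$, this gives

$$\varepsilon\eta\sum_{k=i}^j\varphi_k\le\log\frac{y_j}{y_i}+C\eta^{1/4}+C\eta^{1/4}\sum_{k=i}^j(\eta+\log^+q_k).$$

The term $\log(y_j/y_i)$ is at most $\log2\kappa$ if $i=0$, and at most $2\log(1/q)\le C\eta$ otherwise. Adding over the long intervals and using (15), we obtain

$$\sum_{\text{long}}\varphi_k\le\frac{C\log2\kappa}{\varepsilon\eta}+\frac{C\eta^{1/4}}{\varepsilon^2}N.$$

The last term is at most $\varepsilon N$ for small $\eta$. Since $e_k\ge y(1-\varphi_k)$, inequality (14) follows. □

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there are $\eta_0>0$ and $K$, depending only on $\varepsilon$, with the following property. If Assumption 2.1 holds and $M\eta\le\eta_0$, then every run satisfies*

$$f(x_N)\le(2\kappa)^K\exp\big\{-4(1-\varepsilon)\,\gamma\,Y\big((1+\varepsilon)\eta^3\kappa^2\big)\,N\big\}\,f(x_0)\qquad(N\ge0).$$

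*Proof.* We follow reference indices backward, as in [14, 16]. For each $k$, the test (5) holds for some $m$ with $k-M<m\le k$. For $m\le j\le k$, Lemmas 2 and 3 give

$$\ell_jJ_j=(1+q_j)e_jF_j\ge2(1+q)q^{2M}e_jf(x_m)\ge4(1-5M\eta)e_jf(x_m).$$

Thus $f(x_{k+1})\le f(x_m)\exp\{-4\gamma(1-5M\eta)\sum_{j=m}^ke_j\}$. Applying this repeatedly, from $N$ down to $0$, yields

$$f(x_N)\le f(x_0)\exp\Big\{-4\gamma(1-5M\eta)\sum_{k<N}e_k\Big\}. \tag{16}$$

In particular $F_N\le F_0$. The number $y=Y((1+\varepsilon)\eta^3\kappa^2)$ satisfies (10) with $\varepsilon/10$ in place of $\varepsilon$. Take $\eta_0\le\varepsilon/10$ small enough for Lemma 5, and insert (14), with $\varepsilon/10$, into (16). Because $\gamma y\le\eta$, the logarithmic term contributes at most a factor $(2\kappa)^K$. □

Suppose that $\sigma_1\ge1-\gamma$, so that $\eta\le2\gamma$, and that $M\gamma$ is small. Then the error falls by a factor $\xi\in(0,1)$ within

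$$O\big((\gamma^{-1}+\kappa\sqrt\gamma)\log(2\kappa/\xi)\big)$$

iterations. For $\gamma=\kappa^{-2/3}$ this is $O(\kappa^{2/3}\log(2\kappa/\xi))$, and $M$ may be as large as a small multiple of $\kappa^{2/3}$.

We count iterations, that is, gradient evaluations. Literal backtracking with $\sigma_1$ near $1$ uses many function values. However, the proof needs only (5) and $q_k\ge q$, and on a quadratic one interpolation finds such a step. We have not optimized $\eta_0$.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is $\eta_0>0$ with the following property. Let $f$ be $C^2$ near a stationary point $x^*$, and let $A=\nabla^2f(x^*)$ have spectrum in $[\mu,\kappa\mu]$. If $\delta\mu\ge2$ and $M\eta\le\eta_0$, then every run converging to $x^*$ satisfies*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\exp\big\{-2(1-\varepsilon)\,\gamma\,Y\big((1+\varepsilon)\eta^3\kappa^2\big)\big\}.$$

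*Proof.* Assume $x^*=0$ and $f(0)=0$, and put $e_k=J_k^2/(2a_kf(x_k))$. All trial steps have length at most $\delta\|g_k\|$, so the curvature along them is $a_k+o(1)$. The proof of Lemma 2 then gives $\ell_ka_k/J_k\ge1+q-o(1)$.

Fix $N$. The blocks $(x_{k+j}/\|x_k\|,\,u_{k+j})_{0\le j\le N}$ form a bounded sequence. Every limit point is a $q$-orbit of $\frac12x^TAx$. Indeed, by induction on $j$, the limit has $q_j\ge q$ and hence $c_{j+1}>0$, so (6) passes to the limit. Consequently

$$f(x_{k+1})\ge(q^2-o(1))f(x_k),\qquad \ell_kJ_k\ge2(1+q-o(1))e_kf(x_k). \tag{17}$$

By (5) and (17),

$$f(x_{k+N})\le\max_{k-M<j\le k}f(x_j)\le(q^{-2M}+o(1))f(x_k).$$

For small $\eta_0$, every limit orbit therefore has $F_N\le2F_0$. Apply Lemma 5 to these orbits, with $\varepsilon/10$ and with $y$ as in Theorem 1, and then let $N\to\infty$. This gives

$$\liminf_{N\to\infty}\frac1N\sum_{k<N}e_k\ge(1-\varepsilon/2)y.$$

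Now repeat the derivation of (16) using (17), stopping at a fixed large index. We obtain $\limsup f(x_N)^{1/N}\le e^{-4(1-\varepsilon)\gamma y}$. Since $f(x)$ is comparable to $\|x\|^2$ near $0$, the theorem follows. □

## 3. Worst-case examples

Fix the parameters of Algorithm 2.1 and $\kappa>1$. The *factor* of a run converging to $x^*$ is $\limsup\|x_k-x^*\|^{1/k}$. Let $R(\kappa)$ be the supremum of the factors over all dimensions, all $C^2$ functions, and all runs converging to a stationary point whose Hessian has spectrum in $[\mu,\kappa\mu]$ for some $\mu\ge2/\delta$.

Our examples are self-similar sequences whose first direction need not be $-\hat g_0$. The next lemma turns them into runs without changing the shape of $f$ near its minimizer.

**Lemma 6.** *Let $f$ be $C^1$ and strongly convex, and let $x_{k+1}=x_k+\ell_ku_k$ converge to its minimizer. Suppose that $u_k$ is given by Lemma 1 for $k\ge1$, that $J_k>0$, that $\ell_k/J_k$ is a positive constant, and that*

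$$f(x_k)-f(x_{k+1})=\gamma\ell_kJ_k\qquad(k\ge0). \tag{18}$$

*Then $\{x_k\}$ is a run for a function obtained by multiplying $f$ by a suitable constant, which can be taken arbitrarily large, and adding a smooth function supported in an arbitrarily small ball about $x_0$.*

*Proof.* Scale $f$ so that $\ell_k/(\delta J_k)=\sigma_1^j$ for a large integer $j$, and backtrack with the factor $\sigma_1$. By (18) for the earlier steps, the two tests in (5) are equivalent. By strict convexity, they reject every step longer than $\ell_k$ and accept $\ell_k$.

It remains to arrange the first direction. Add to $f$ the function $(-J_0u_0-g_0)^T(x-x_0)$, multiplied by a smooth cutoff equal to $1$ near $x_0$. The value at $x_0$ is unchanged, and the gradient there becomes $-J_0u_0$. The trial points accumulate only at the minimizer, so the support can be chosen to avoid all of them other than $x_0$. □

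**Example 1.** For $f(x)=x^2/2$ and $\gamma\ne1/2$, steps satisfying (18) give $x_{k+1}=-(1-2\gamma)x_k$. The factor is $|1-2\gamma|$.

**Example 2.** Consider steepest descent with steps satisfying (18), for $A=\operatorname{diag}(1,\kappa)$. If $1\le(1-\gamma)(1+\kappa)\le\kappa$, choose $x_0$ with $a_0=(1-\gamma)(1+\kappa)$. Then $x_{k+1}=x_k-\frac{2}{1+\kappa}g_k$ and $a_k=a_0$ for all $k$, so the factor is $(\kappa-1)/(\kappa+1)$. For the other values of $\gamma$, Example 1 has a larger factor.

Thus steepest descent with this line search has worst-case factor at least $(\kappa-1)/(\kappa+1)$ for every $\gamma$. If $\gamma\ge1/2$, these steps do not overshoot, and the same bound holds for Algorithm 2.1.

**Example 3.** Let $r,c\in(0,1)$, $s^2=1-c^2$, $\tau^2=1+s^2$ and $\omega\in\{-1,\mathrm i\}$. Choose $\chi\in(0,\pi/2)$ with

$$(\operatorname{Re}\omega)\cos^2\chi+\sin^2\chi=\frac{s^2-c}{\tau}. \tag{19}$$

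This is always possible for $\omega=-1$. For $\omega=\mathrm i$ it is possible when $c<c_0=(\sqrt5-1)/2$. In $\mathbb C\times\mathbb R=\mathbb R^3$ put

$$u_k=(\omega^k\cos\chi,\,-\sin\chi),\qquad x_k=(v_k,w_k)=r^k\Big(\frac{\omega^k\cos\chi}{r\omega-1},\,\frac{\sin\chi}{1-r}\Big).$$

Then $x_{k+1}-x_k=r^ku_k$. By (19), the vector $(u_{k-1}-\tau u_k)/(1+c)$ has norm $1$ and inner product $c$ with $u_{k-1}$. So (6) holds, with $c_k=c$, provided that

$$g_k=r^k(u_{k-1}-\tau u_k)=(\Lambda v_k,\,\mu w_k),\qquad \Lambda=(\tau-\bar\omega)(1-r\omega),\quad \mu=(\tau-1)(1-r).$$

This is the case for $f(v,w)=h(v)+\mu w^2/2$ whenever $h$ is positively homogeneous of degree two, $h(\omega v)=h(v)$, and $\nabla h(v_0)=\Lambda v_0$. We then have $\ell_k=r^k$ and $J_k=r^k(1+c)/\tau$, and the factor is $r$.

**Theorem 3.** (i) *For all parameters, $1-R(\kappa)\le\min\{2\gamma,\ 24/(\kappa\sqrt\gamma)\}$.*

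(ii) *For each $\varepsilon\in(0,1)$ there is $\gamma_0>0$ such that, whenever $\gamma\le\gamma_0$,*

$$1-R(\kappa)\le2\gamma\,Y\big((1-\varepsilon)\gamma^3\kappa^2\big).$$

*Proof.* We apply Lemma 6 to the examples. Example 2 settles $\gamma\ge1/2$, so let $\gamma<1/2$. Example 1 gives $1-R\le2\gamma$.

In Example 3 take $\omega=-1$, so that $\Lambda=(\tau+1)(1+r)$, and take $h(v)=\Lambda|v|^2/2$. Then $f$ is quadratic and $q_k=rc\tau=r\sqrt{1-s^4}$. Condition (18) is equivalent to $q_k=1-2\gamma$. For $t\in(0,1)$ we therefore choose

$$r=1-2\gamma t,\qquad s^4=1-\frac{(1-2\gamma)^2}{r^2}.$$

The condition number of $f$ is

$$\kappa'=\frac{(\tau+1)(1+r)}{(\tau-1)(1-r)}=\frac{(\tau+1)^2(1+r)}{2\gamma t\,s^2}, \tag{20}$$

and $1-R(\kappa)\le2\gamma t$ whenever $\kappa'\le\kappa$.

For (i), let $t=6/(\gamma^{3/2}\kappa)$. If $t>1/2$, then $2\gamma<24/(\kappa\sqrt\gamma)$ and we are done. Otherwise $s^4\ge2\gamma(1-t)\ge\gamma$. Then (20) gives $\kappa'\le6/(\gamma^{3/2}t)=\kappa$, so $1-R\le12/(\kappa\sqrt\gamma)$.

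For (ii), let $t=Y((1-\varepsilon)\gamma^3\kappa^2)$. We may assume $t<1$. Since $s^4=4\gamma(1-t)(1+O(\gamma))$, formulas (20) and (2) give

$$\kappa'=\frac{2+O(\sqrt\gamma)}{\gamma^{3/2}t\sqrt{1-t}}=\sqrt{1-\varepsilon}\,\big(1+O(\sqrt\gamma)\big)\kappa,$$

with absolute implied constants. Hence $\kappa'\le\kappa$ for small $\gamma$. □

**Corollary 1.** *Let $\kappa\to\infty$, with parameters depending on $\kappa$. If $M\gamma\to0$, $(1-\sigma_1)/\gamma\to0$ and $\gamma^3\kappa^2$ stays away from $27$, then (3) holds. Moreover, the infimum of $R(\kappa)$ over all parameters is*

$$1-(6+o(1))\kappa^{-2/3}.$$

*Proof.* The hypotheses give $\eta/\gamma\to1$ and $M\eta\to0$. As $\varepsilon\to0$, we have $Y((1\pm\varepsilon)z)/Y(z)\to1$ uniformly for $z$ away from $27$. So Theorems 2 and 3(ii) give (3).

For $z\ge27$ we have $zY(z)^3=4Y(z)/(1-Y(z))\le8$. Thus $z^{1/3}Y(z)\le3$ for all $z>0$. By Theorem 3, $1-R\le6(1-\varepsilon)^{-1/3}\kappa^{-2/3}$ when $\gamma\le\gamma_0(\varepsilon)$, and $1-R\le24/(\kappa\sqrt{\gamma_0})$ otherwise. Conversely, (3) gives $1-R\sim2t\kappa^{-2/3}$ for $\gamma=t\kappa^{-2/3}$ with any fixed $t<3$. □

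Table 1 lists the regimes in (3).

TABLE 1

| Armijo constant | Leading term of $1-R(\kappa)$ |
|---|---|
| $\gamma=t\kappa^{-2/3}$, $t<3$ | $2t\,\kappa^{-2/3}$, which tends to $6\kappa^{-2/3}$ as $t\uparrow3$ |
| $\gamma=t\kappa^{-2/3}$, $t>3$ | $2tY(t^3)\,\kappa^{-2/3}$, which tends to $4\kappa^{-2/3}$ as $t\downarrow3$ |
| $\kappa^{-2/3}\ll\gamma\ll1$ | $4/(\kappa\sqrt\gamma)$ |

We next show that Theorem 2 needs second derivatives at the minimizer. The use of a rotating orbit is in the spirit of the heavy-ball cycles of [6].

**Theorem 4.** *For all parameters and every $\kappa\ge200$, there are a $C^1$ function and a run converging to a local minimizer with factor at least $1-42/\kappa$. Near that minimizer the function is $\mu$-strongly convex with $\kappa\mu$-Lipschitz gradient, for some $\mu\ge2/\delta$.*

*Proof.* If $\gamma<20/\kappa$ or $\gamma>1/3$, the examples in Theorem 3(i) suffice. Otherwise use Example 3 with $\omega=\mathrm i$, $r=1-20/\kappa\ge0.9$ and $0<c<c_0$. Then $5/4<\tau<\sqrt2$ and $\Lambda=\tau+r+\mathrm i(1-\tau r)$. Put

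$$h(v)=\tfrac12|v|^2\Big(\tau+r+\tfrac12(1-\tau r)\sin4\vartheta\Big),\qquad\vartheta=\arg(v/v_0).$$

This function has the three properties required in Example 3. For $v\ne0$, its Hessian in the polar frame is

$$(\tau+r)I+(1-\tau r)\begin{pmatrix}\frac12\sin4\vartheta&\cos4\vartheta\\ \cos4\vartheta&-\frac72\sin4\vartheta\end{pmatrix}.$$

The last matrix has norm less than $4$, and $\tau r>1$. So the eigenvalues lie in $[5-3\sqrt2,\,5]$. Since $5/\kappa\le\mu\le1/20$, the function $f$ is $\mu$-strongly convex with $\kappa\mu$-Lipschitz gradient.

By homogeneity, $f(x_k)=\frac12g_k^Tx_k$. Hence, for all $k$,

$$\frac{f(x_k)-f(x_{k+1})}{\ell_kJ_k}=\frac{\tau}{2(1+c)}\Big[\frac{(1-r^2)(\tau+r)}{1+r^2}\cos^2\chi+(1+r)(\tau-1)\sin^2\chi\Big].$$

As $c\to c_0$, we have $\chi\to0$, and the limit of this ratio is less than $1-r$. As $c\to0$, we have $\tau\sin^2\chi\to1$, and the limit is at least $\frac12(1+r)(\sqrt2-1)>1/3$. Since $1-r\le\gamma\le1/3$, some $c$ gives (18). Lemma 6 completes the proof. □

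**Remark.** The exact size of $\beta_k$ in (4) is also essential. Replace $\beta_k$ by $\zeta\beta_k$, with $0<\zeta<1$ fixed. The reflection law becomes $\tau u_k=p_k-m\hat g_k$, where $m=(1+c)/\zeta-c$ and $\tau=\sqrt{m^2+s^2}\ge1/\zeta$. Example 3 with $\omega=-1$ remains valid with $s^2-mc$ in place of $s^2-c$ and $m+c$ in place of $1+c$. The first expression in (20) is unchanged, and $q_k=rc\tau/m$ takes every value in $(0,r)$ as $c$ varies. Together with Examples 1 and 2, this gives

$$1-R(\kappa)\le\frac{2(1+\zeta)}{(1-\zeta)\kappa}$$

for every $\gamma$. Thus any fixed damping of the coefficient in [16] removes the acceleration.
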